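# A SHORT CONVERGENCE PROOF FOR THE SQP METHOD IN CONTROL CONSTRAINED OPTIMAL CONTROL OF THE BURGERS EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the theorem of Tröltzsch and Volkwein on the Lagrange–Newton–SQP method for distributed, box constrained control of the one-dimensional viscous Burgers equation. As in their work, the Hessian of the Lagrangian at a stationary point is assumed to be coercive for controls vanishing on a strongly active set, and the control is kept fixed on that set. Strong regularity, the local equivalence of SQP and Newton steps, and local quadratic convergence are all derived from the reduced Hessian at the current iterate. No convergence or perturbation theorem for generalized equations is used.

*Key words and phrases.* Burgers equation, SQP method, generalized Newton method, reduced Hessian, strong regularity.

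## 1. Introduction

This paper deals with the local convergence of the Lagrange–Newton–SQP method for a tracking problem governed by the one-dimensional viscous Burgers equation. The control is distributed, lies between two bounded functions, and enters the cost with a uniformly positive weight. Tröltzsch and Volkwein [13] consider a stationary point $w^*$ at which the Hessian of the Lagrangian is coercive for directions vanishing on a set $Q_\sigma$ of strongly active constraints, a condition going back to [5]. With the control fixed on $Q_\sigma$, they show that the optimality system is strongly regular at $w^*$, that the SQP method agrees near $w^*$ with the generalized Newton method, and that it converges quadratically [13, Theorems 4.5 and 5.3, Corollary 5.4]. We give a shorter proof of all three statements, under the same hypotheses and in the same norms. Some misprints in [13] are corrected in Remark 2.2.

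The proof in [13] works at the point $w^*$. An auxiliary family of perturbed control problems is shown to be stable, first in weak norms and then in strong ones, and an abstract convergence theorem [1, 4] is invoked. The subproblems at the iterates are then analyzed separately, and their solutions are identified with the Newton iterates by local uniqueness. For other equations treated by way of strong regularity we refer to [8, 9, 12, 14].

Closest to the present paper is the work of Casas and Mateos, who do without the abstract theorem. In [2] they study an SQP method that iterates on the control alone, and in [3] the Lagrange–Newton method for bilinear boundary control. In [2], coercivity of the reduced Hessian at the iterate gives solvability of the subproblem, but stability is still proved at the reference solution. The perturbation therefore depends on the unknown next iterate, and it has to be estimated and absorbed.

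We prove stability at the current iterate $w^n$ instead. This takes no extra work, since the reduced Hessian depends continuously on the point of linearization. The linearized optimality system at $w^n$ then has exactly one solution for every right-hand side, and this solution depends Lipschitz continuously on the right-hand side. Taking $w^n=w^*$ gives strong regularity. The right-hand side zero gives the SQP step. An explicit quadratic right-hand side gives $w^*$ itself, so the Lipschitz estimate is already the convergence estimate. Thus we need no abstract Newton theorem, no absorption argument, no second scale of state spaces, and no solvability theory for the nonlinear equation.

The ingredients are classical, and the contribution lies in their arrangement. Comparing the step with the solution through a Taylor remainder is the usual argument for Newton's method, carried over to generalized equations by Josephy [10]. That strong regularity survives small perturbations was shown abstractly by Robinson [11]. Fixing the control on $Q_\sigma$, and passing from $L^2$ to $L^\infty$ through the pointwise optimality condition, are taken from [12, 13].

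Section 2 states the problem and the method. The reduced Hessian is introduced in Section 3, stability is proved in Section 4, and convergence in Section 5. Section 6, which the main proof does not use, shows that $Q_\sigma$ need not be known if the subproblems are restricted to a small ball. The appendix contains the one parabolic estimate that is required.

## 2. Optimal control problem and SQP method

Let $\Omega=(0,1)$, $Q=(0,T)\times\Omega$, $H=L^2(\Omega)$ and $V=H^1_0(\Omega)$ with $\|\varphi\|_V=\|\varphi'\|_H$. We write $(\cdot,\cdot)$ for the inner product of $L^2(Q)$, $\|\cdot\|_p$ for the norm of $L^p(Q)$, and $B_r(w)$ for an open ball. We set
$$\mathcal W=\{\varphi\in L^2(0,T;H^2(\Omega)\cap V):\varphi_t\in L^2(Q)\},\qquad Z=L^2(Q)\times V,$$
$$X=\mathcal W\times L^\infty(Q)\times\mathcal W,\qquad Y=Z\times Z\times L^\infty(Q).$$
Products carry the sum of the norms. The homogeneous Dirichlet conditions are part of the definition of $\mathcal W$. The embeddings $\mathcal W\subset C([0,T];V)\subset C(\overline Q)$ are continuous [6, §5.9], so there is a constant $c_0>0$ with
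$$\|\varphi\psi_x\|_2\le c_0\,\|\varphi\|_{\mathcal W}\|\psi\|_{\mathcal W}\quad\text{for all }\varphi,\psi\in\mathcal W.\tag{2.1}$$
The following standard fact is proved in the appendix.

**Proposition 2.1.** *Let $\nu>0$, $a_1\in C([0,T];H)$ and $a_2\in C(\overline Q)$. Then*
$$v\mapsto\big(v_t-\nu v_{xx}+a_1v+a_2v_x,\ v(0)\big)$$
*is an isomorphism from $\mathcal W$ onto $Z$.*

The data are $\nu>0$, $f,z_Q\in L^2(Q)$, $y_0,z_\Omega\in V$, $\alpha_\Omega\in W^{1,\infty}(\Omega)$ and $b,\alpha_Q,\beta_Q,u_a,u_b\in L^\infty(Q)$. They satisfy $\alpha_Q,\alpha_\Omega\ge0$, $u_a\le u_b$ and $\beta_Q\ge\beta$ for a constant $\beta>0$. The control problem is to minimize
$$J(y,u)=\frac12\int_Q\alpha_Q|y-z_Q|^2+\beta_Q|u|^2\,dxdt+\frac12\int_\Omega\alpha_\Omega|y(T)-z_\Omega|^2\,dx$$
over $y\in\mathcal W$ and $u\in U_{\mathsf{ad}}=\{u\in L^2(Q):u_a\le u\le u_b\text{ a.e.}\}$, subject to
$$y_t-\nu y_{xx}+yy_x=f+bu,\qquad y(0)=y_0.\tag{2.2}$$

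For $w=(y,u,\lambda)\in X$ the Lagrangian is
$$\mathcal L(w)=J(y,u)-(y_t-\nu y_{xx}+yy_x-f-bu,\ \lambda).$$
Its second derivative with respect to $(y,u)$ is
$$\mathcal L''(w)\big((y_1,u_1),(y_2,u_2)\big)=\big((\alpha_Q+\lambda_x)y_1,y_2\big)+(\beta_Qu_1,u_2)+\big(\alpha_\Omega y_1(T),y_2(T)\big)_H .$$

As in [13], we fix a point $w^*=(y^*,u^*,\lambda^*)\in X$ that solves the optimality system (OS). This system consists of (2.2), the constraint $u^*\in U_{\mathsf{ad}}$, the adjoint equation
$$-\lambda^*_t-\nu\lambda^*_{xx}-y^*\lambda^*_x=\alpha_Q(y^*-z_Q),\qquad\lambda^*(T)=\alpha_\Omega(y^*(T)-z_\Omega),$$
and the variational inequality
$$(d^*,v-u^*)\ge0\quad\text{for all }v\in U_{\mathsf{ad}},\qquad\text{where }d^*=\beta_Qu^*+b\lambda^*.$$
For $\sigma>0$ put
$$Q_\sigma=\{(t,x)\in Q:|d^*(t,x)|\ge\sigma\},\qquad\hat U_{\mathsf{ad}}=\{u\in U_{\mathsf{ad}}:u=u^*\text{ a.e. on }Q_\sigma\}.$$

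**Assumption 1.** *There are $\kappa,\sigma>0$ such that*
$$\mathcal L''(w^*)\big((y,v),(y,v)\big)\ge\kappa\|v\|_2^2$$
*whenever $v\in\hat U_{\mathsf{ad}}-\hat U_{\mathsf{ad}}$ and $y\in\mathcal W$ solves $y_t-\nu y_{xx}+(y^*y)_x=bv$, $y(0)=0$.*

Given $w^n=(y^n,u^n,\lambda^n)\in X$, the SQP method solves the subproblem
$$\min\ J^n(\delta y,\delta u)=J'(y^n,u^n)(\delta y,\delta u)+\tfrac12\mathcal L''(w^n)\big((\delta y,\delta u),(\delta y,\delta u)\big)\tag{$\widehat{\mathsf{QP}}_n$}$$
subject to $\delta y\in\mathcal W$, $u^n+\delta u\in\hat U_{\mathsf{ad}}$ and
$$\begin{aligned}\delta y_t-\nu\delta y_{xx}+(y^n\delta y)_x-b\,\delta u&=-y^n_t+\nu y^n_{xx}-y^ny^n_x+f+bu^n,\\ \delta y(0)&=y_0-y^n(0).\end{aligned}\tag{2.3}$$
It sets $y^{n+1}=y^n+\delta y$ and $u^{n+1}=u^n+\delta u$. The new multiplier $\lambda^{n+1}$ is the adjoint state of the subproblem, that is, the unique solution in $\mathcal W$ of
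$$\begin{aligned}-\lambda_t-\nu\lambda_{xx}-y^n\lambda_x&=\alpha_Q(y^{n+1}-z_Q)+\lambda^n_x\,\delta y,\\ \lambda(T)&=\alpha_\Omega(y^{n+1}(T)-z_\Omega).\end{aligned}\tag{2.4}$$

**Remark 2.2.** We compare this setting with the report version of [13], whose numbering we follow.

a) There the term of $\mathcal L''$ containing $\lambda_x$ is printed with a minus sign. The Lagrangian, which is the same as ours, gives $-((y_1y_2)_x,\lambda)=(\lambda_xy_1,y_2)$. In addition, the term with $\lambda_x^n\delta y$ is omitted in [13, (5.4)], and the map $F_3$ shows $y_x\lambda$ in place of $y\lambda_x$. We use the exact derivatives throughout.

b) The directions in [13, Assumption 1] are described as elements of $U_{\mathsf{ad}}$ that vanish on $Q_\sigma$. Read literally, there may be none, for instance if $u_a>0$ and $|Q_\sigma|>0$. The proof of [13, Theorem 4.3] applies the inequality to differences of elements of $\hat U_{\mathsf{ad}}$, and we assume it only for these. In particular, our assumption holds under the usual condition of coercivity for all $v\in L^2(Q)$ vanishing on $Q_\sigma$.

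c) In [13] the linearized state equations are understood in the weak sense, which gives the same solutions. Indeed, Proposition 2.1 provides a solution in $\mathcal W$. The difference $y$ of two weak solutions satisfies $\frac{d}{dt}\|y\|_H^2\le\frac1{2\nu}\|\bar y\|_\infty^2\|y\|_H^2$ with $\bar y=y^*$ or $\bar y=y^n$, so it vanishes.

## 3. Generalized equation and reduced Hessian

Define $F:X\to Y$ by
$$F(w)=\begin{pmatrix}y_t-\nu y_{xx}+yy_x-f-bu\\ y(0)-y_0\\ -\lambda_t-\nu\lambda_{xx}-y\lambda_x-\alpha_Q(y-z_Q)\\ \lambda(T)-\alpha_\Omega(y(T)-z_\Omega)\\ \beta_Qu+b\lambda\end{pmatrix}.$$
For $u\in\hat U_{\mathsf{ad}}$ let
$$N(u)=\{\psi\in L^\infty(Q):(\psi,v-u)\le0\text{ for all }v\in\hat U_{\mathsf{ad}}\},$$
and let $N(u)=\emptyset$ otherwise. Put $\mathcal T(w)=\{(0,0,0,0)\}\times N(u)$. Since $u^*\in\hat U_{\mathsf{ad}}\subset U_{\mathsf{ad}}$, the point $w^*$ solves
$$0\in F(w)+\mathcal T(w).\tag{3.1}$$
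We study its linearization at a point $\bar w=(\bar y,\bar u,\bar\lambda)\in X$, with right-hand side $\eta\in Y$:
$$\eta\in F(\bar w)+F'(\bar w)(w-\bar w)+\mathcal T(w).\tag{3.2}$$
The generalized Newton method takes $\bar w=w^n$ and $\eta=0$, and uses the solution as the next iterate.

The variational inequalities hold pointwise:
$$-d\in N(u)\ \text{ and }\ v\in\hat U_{\mathsf{ad}}\quad\Longrightarrow\quad d\,(v-u)\ge0\ \text{ a.e. in }Q.\tag{3.3}$$
To see this, test with the control that equals $v$ where $d(v-u)<0$ and equals $u$ elsewhere.

The derivative of $F$ is $F'(\bar w)w=\big(A(y,\lambda)-Eu,\ \beta_Qu+b\lambda\big)$, where $Eu=(bu,0,0,0)$ and
$$A(y,\lambda)=\begin{pmatrix}y_t-\nu y_{xx}+(\bar yy)_x\\ y(0)\\ -\lambda_t-\nu\lambda_{xx}-\bar y\lambda_x-(\alpha_Q+\bar\lambda_x)y\\ \lambda(T)-\alpha_\Omega y(T)\end{pmatrix}.$$
The operator $A:\mathcal W^2\to Z^2$ is an isomorphism. Indeed, by Proposition 2.1 the first two rows determine $y$, and after reversal of time the last two rows determine $\lambda$. For $v\in L^2(Q)$ we may therefore define
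$$(Sv,\Lambda v)=A^{-1}Ev,\qquad\mathcal Hv=\beta_Qv+b\,\Lambda v .$$
The bounded operator $\mathcal H$ on $L^2(Q)$ is the reduced Hessian. The operators $A$, $S$, $\Lambda$ and $\mathcal H$ all depend on $\bar w$.

Multiplying the equation for $Sv$ by any $\lambda\in\mathcal W$ and integrating by parts gives
$$(b\lambda,v)=\big(-\lambda_t-\nu\lambda_{xx}-\bar y\lambda_x,\ Sv\big)+\big(\lambda(T),(Sv)(T)\big)_H.\tag{3.4}$$
The choice $\lambda=\Lambda u$ yields
$$(\mathcal Hu,v)=\mathcal L''(\bar w)\big((Su,u),(Sv,v)\big)\quad\text{for all }u,v\in L^2(Q).\tag{3.5}$$
In particular, $\mathcal H$ is self-adjoint.

**Lemma 3.1.** *Under Assumption 1 there are $r,M>0$ such that, for every $\bar w\in B_r(w^*)$, we have $\|A^{-1}\|\le M$ and*
$$(\mathcal Hv,v)\ge\frac\kappa2\|v\|_2^2\quad\text{for all }v\in\hat U_{\mathsf{ad}}-\hat U_{\mathsf{ad}}.\tag{3.6}$$

*Proof.* By (2.1), $A$ depends continuously on $\bar w$ in the operator norm. Inversion is continuous, so the same holds for $A^{-1}$ and hence for $\mathcal H$. At $\bar w=w^*$, Assumption 1 and (3.5) give (3.6) with $\kappa$ in place of $\kappa/2$. Both claims follow for small $r$. □

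## 4. Uniform strong regularity

**Theorem 4.1.** *Let $w^*$ satisfy (OS) and Assumption 1, and let $r$ be as in Lemma 3.1. There is $L>0$ such that, for every $\bar w\in B_r(w^*)$ and every $\eta\in Y$, the inclusion (3.2) has exactly one solution $w(\eta)\in X$. Moreover,*
$$\|w(\eta_1)-w(\eta_2)\|_X\le L\,\|\eta_1-\eta_2\|_Y\quad\text{for all }\eta_1,\eta_2\in Y.\tag{4.1}$$

*Proof.* Write $\eta-F(\bar w)+F'(\bar w)\bar w=(\zeta,\gamma)\in Z^2\times L^\infty(Q)$ and $(\tilde y,\tilde\lambda)=A^{-1}\zeta$. Then (3.2) is equivalent to
$$(y,\lambda)=(Su+\tilde y,\ \Lambda u+\tilde\lambda),\qquad\gamma-\beta_Qu-b\lambda\in N(u).\tag{4.2}$$

*Existence.* The functional $u\mapsto\frac12(\mathcal Hu,u)+(b\tilde\lambda-\gamma,u)$ is continuous on $L^2(Q)$, and by (3.6) it is convex on $\hat U_{\mathsf{ad}}$. This set is nonempty, convex, closed and bounded, so it contains a minimizer $u$. Define $(y,\lambda)$ by the first part of (4.2). The gradient of the functional at $u$ is $\beta_Qu+b\lambda-\gamma\in L^\infty(Q)$. Hence the first-order condition for $u$ is the second part of (4.2).

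*Stability.* Let $w_1,w_2$ be any solutions for $\eta_1,\eta_2$. From now on $y,u,\lambda,\zeta,\gamma,\tilde y,\tilde\lambda$ denote the differences of the corresponding quantities. Thus $(\zeta,\gamma)=\eta_1-\eta_2$, and the first part of (4.2) still holds. Apply (3.3) to each solution, with the control of the other as $v$, and add. This gives
$$\beta_Qu^2\le(\gamma-b\lambda)\,u\quad\text{a.e. in }Q.\tag{4.3}$$
We use this inequality twice. Below, $c$ denotes constants independent of $\bar w$, $\eta_1$ and $\eta_2$.

Integrating (4.3) and inserting $\lambda=\Lambda u+\tilde\lambda$, we obtain from (3.6)
$$\frac\kappa2\|u\|_2^2\le(\mathcal Hu,u)\le(\gamma-b\tilde\lambda,u)\le c\,\|\eta_1-\eta_2\|_Y\|u\|_2 .$$
Therefore $\|u\|_2\le c\|\eta_1-\eta_2\|_Y$, and
$$\|y\|_{\mathcal W}+\|\lambda\|_{\mathcal W}\le M\|\zeta+Eu\|_{Z^2}\le c\,\|\eta_1-\eta_2\|_Y .$$
Dividing (4.3) by $|u|$ where $u\ne0$, and using $\mathcal W\subset C(\overline Q)$, we obtain
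$$\beta\|u\|_\infty\le\|\gamma\|_\infty+\|b\|_\infty\|\lambda\|_\infty\le c\,\|\eta_1-\eta_2\|_Y .$$
This proves (4.1). The case $\eta_1=\eta_2$ gives uniqueness. □

**Remark 4.2.** Strong regularity of (3.1) at $w^*$ means that there are $r_1,r_2>0$ such that, for $\bar w=w^*$ and $\eta\in B_{r_1}(0)$, the inclusion (3.2) has a unique solution in $B_{r_2}(w^*)$, which is Lipschitz continuous in $\eta$. For $\bar w=w^*$ we have $w(0)=w^*$. So Theorem 4.1 gives this property with any $r_1>0$ and $r_2=Lr_1$, and we have proved [13, Theorem 4.5].

## 5. The linear-quadratic subproblem and quadratic convergence

In this section $\bar w=w^n$, and $w(\eta)$ denotes the corresponding solution of (3.2).

**Proposition 5.1.** *Let the hypotheses of Theorem 4.1 hold, let $w^n\in B_r(w^*)$, and put $w^{n+1}=w(0)$. Then $(\delta y,\delta u)=(y^{n+1}-y^n,u^{n+1}-u^n)$ is the unique solution of $(\widehat{\mathsf{QP}}_n)$, and $\lambda^{n+1}$ is its adjoint state.*

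*Proof.* For $\eta=0$ the first four rows of (3.2) are (2.3) and (2.4). The fifth row says that $-d\in N(u^{n+1})$, where $d=\beta_Qu^{n+1}+b\lambda^{n+1}$. In particular, $(\delta y,\delta u)$ is feasible.

Every solution of (2.3) has the form $(\delta y+Sv,\delta u+v)$ with $v\in L^2(Q)$. We expand the quadratic functional $J^n$ and use (3.5), then (2.4) and (3.4):
$$\begin{aligned}&J^n(\delta y+Sv,\delta u+v)-J^n(\delta y,\delta u)\\ &\quad=\big(\alpha_Q(y^{n+1}-z_Q)+\lambda^n_x\delta y,\ Sv\big)+\big(\alpha_\Omega(y^{n+1}(T)-z_\Omega),(Sv)(T)\big)_H\\ &\qquad+(\beta_Qu^{n+1},v)+\tfrac12(\mathcal Hv,v)\\ &\quad=(d,v)+\tfrac12(\mathcal Hv,v).\end{aligned}\tag{5.1}$$
If $u^{n+1}+v\in\hat U_{\mathsf{ad}}$, then $(d,v)\ge0$. By (3.6) the last line is then at least $\frac\kappa4\|v\|_2^2$. □

**Theorem 5.2.** *Let $w^*\in X$ satisfy (OS) and Assumption 1. There are $\varrho,C>0$ such that, for every $w^0\in B_\varrho(w^*)$, the SQP method and the generalized Newton method on $\hat U_{\mathsf{ad}}$ have uniquely determined steps and generate the same sequence. This sequence stays in $B_\varrho(w^*)$, converges to $w^*$, and satisfies*
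$$\|w^{n+1}-w^*\|_X\le C\,\|w^n-w^*\|_X^2\quad\text{for all }n\ge0.$$

*Proof.* Put $C=c_0L$ and $\varrho=\min\{r,1/(2C)\}$, and let $w^n\in B_\varrho(w^*)$. By Theorem 4.1 and Proposition 5.1, both methods have the unique next iterate $w^{n+1}=w(0)$.

The map $F$ is a polynomial of degree two. With $(y,u,\lambda)=w^*-w^n$ we therefore have exactly
$$F(w^*)=F(w^n)+F'(w^n)(w^*-w^n)+R,\qquad R=(yy_x,\,0,\,-y\lambda_x,\,0,\,0).$$
Since $w^*$ solves (3.1), it solves (3.2) with $\eta=-R$. In other words, $w^*=w(-R)$. Now (4.1) and (2.1) give
$$\|w^{n+1}-w^*\|_X\le L\|R\|_Y\le C\|w^n-w^*\|_X^2\le\tfrac12\|w^n-w^*\|_X .$$
All claims follow by induction. □

**Remark 5.3.** Theorem 5.2 contains [13, Theorem 5.3 and Corollary 5.4]. The conditions $u^0\in\hat U_{\mathsf{ad}}$ and $y^0(0)=y_0$ imposed there are not needed. The Newton step is unique in all of $X$.

## 6. Subproblems without knowledge of the active set

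The set $\hat U_{\mathsf{ad}}$ depends on the unknown solution. At the end of [13, Section 5] it is stated, with a reference to [12] in place of a proof, that one may instead restrict the controls to a small $L^\infty$-ball around $u^0$. For localization in $L^2$ we refer to [2, 9]. Both versions follow from (5.1). For $p\in\{2,\infty\}$ let
$$U^\varepsilon=\{u\in U_{\mathsf{ad}}:\|u-u^0\|_p\le\varepsilon\}.$$

**Corollary 6.1.** *Under the hypotheses of Theorem 5.2, for every sufficiently small $\varepsilon>0$ there is $\varrho_\varepsilon\in(0,\varrho]$ with the following property. If $w^0\in B_{\varrho_\varepsilon}(w^*)$ and $\hat U_{\mathsf{ad}}$ is replaced by $U^\varepsilon$ in every subproblem, then every subproblem has exactly one solution, and the iterates are those of Theorem 5.2.*

*Proof.* By Lemma 3.1 there is $K>0$ with $\|b\Lambda v\|_\infty\le K\|v\|_2$ for all $v\in L^2(Q)$ and all $\bar w\in B_r(w^*)$. Let $\varepsilon$ be so small that $U^\varepsilon$ has $L^2$-diameter at most $\sigma/(2K)$. Choose $\varrho_\varepsilon\le\varrho$ such that every $w\in B_{\varrho_\varepsilon}(w^*)$ satisfies
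$$\|u-u^*\|_p\le\varepsilon/2,\qquad\|\beta_Qu+b\lambda-d^*\|_\infty\le\sigma/2 .$$
The iterates of Theorem 5.2 stay in this ball, so $u^{n+1}\in U^\varepsilon$.

Let $u^{n+1}+v\in U^\varepsilon$, and split $v=v_0+v_1$ with $v_1=\chi_{Q_\sigma}v$. Then $u^{n+1}+v_0\in\hat U_{\mathsf{ad}}$. Hence $(d,v_0)\ge0$, with $d$ as in (5.1), and (3.6) applies to $v_0$.

On $Q_\sigma$ we have $u^{n+1}=u^*$. The argument for (3.3), applied to (OS), gives $d^*v_1\ge0$, and so $d^*v_1\ge\sigma|v_1|$. Since $\|d-d^*\|_\infty\le\sigma/2$, it follows that $(d,v_1)\ge\frac\sigma2\|v_1\|_1$.

Because $v_0v_1=0$ and $\mathcal H$ is self-adjoint,
$$\begin{aligned}(\mathcal Hv,v)&=(\mathcal Hv_0,v_0)+(\beta_Qv_1,v_1)+\big(b\Lambda(2v_0+v_1),v_1\big)\\&\ge\frac\kappa2\|v_0\|_2^2+\beta\|v_1\|_2^2-2K\|v\|_2\|v_1\|_1 .\end{aligned}$$
Thus the difference (5.1) is at least
$$\Big(\frac\sigma2-K\|v\|_2\Big)\|v_1\|_1+\frac\kappa4\|v_0\|_2^2+\frac\beta2\|v_1\|_2^2 .$$
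As $\|v\|_2\le\sigma/(2K)$, this is positive unless $v=0$. □

## Appendix A. Proof of Proposition 2.1

We use three textbook facts.

1. The map $v\mapsto(v_t-\nu v_{xx},v(0))$ is an isomorphism from $\mathcal W$ onto $Z$ [6, §7.1.3].
2. For $v\in\mathcal W$ the function $t\mapsto\|v(t)\|_V^2$ is absolutely continuous, with derivative $-2(v_t,v_{xx})_H$. Like the first fact, this is seen by expanding in a sine series.
3. Let $D_0,D_1$ be bounded linear operators between two Banach spaces, and put $D_s=(1-s)D_0+sD_1$. If $\|v\|\le c\|D_sv\|$ for all $v$ and all $s\in[0,1]$, and if $D_0$ is onto, then $D_1$ is onto [7, Theorem 5.2].

Put $Pv=a_1v+a_2v_x$. Since $\|\varphi\|_{L^\infty(\Omega)}\le\|\varphi\|_V$, there is $m>0$ with $\|(Pv)(t)\|_H\le m\|v(t)\|_V$. Hence
$$D_sv=\big(v_t-\nu v_{xx}+sPv,\ v(0)\big)$$
defines bounded operators from $\mathcal W$ to $Z$. Let $s\in[0,1]$, and let $g$ be the first component of $D_sv$. We take the squared $H$-norm of $v_t-\nu v_{xx}=g-sPv$. By the second fact, for almost every $t$,
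$$\|v_t\|_H^2+\nu^2\|v_{xx}\|_H^2+\nu\frac d{dt}\|v\|_V^2\le2\|g\|_H^2+2m^2\|v\|_V^2 .$$
Gronwall's inequality gives $\max_t\|v(t)\|_V\le c\|D_sv\|_Z$. Integration over $(0,T)$ then bounds $\|v_t\|_2$ and $\|v_{xx}\|_2$ in the same way. Therefore $\|v\|_{\mathcal W}\le c\|D_sv\|_Z$, with $c$ independent of $s$. By the first and third facts, $D_1$ is an isomorphism. □

## References

[1] W. Alt. The Lagrange–Newton method for infinite-dimensional optimization problems. *Numer. Funct. Anal. Optim.*, 11:201–224, 1990.

[2] E. Casas and M. Mateos. Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750, 2025.

[3] E. Casas and M. Mateos. Boundary bilinear control of semilinear parabolic PDEs: quadratic convergence of the SQP method. arXiv:2505.24237, 2025.

[4] A. L. Dontchev. Local analysis of a Newton-type method based on partial linearization. In *Lectures in Appl. Math.* 32, pages 295–306. AMS, 1996.

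[5] A. L. Dontchev, W. W. Hager, A. B. Poore, and B. Yang. Optimality, stability, and convergence in nonlinear control. *Appl. Math. Optim.*, 31:297–326, 1995.

[6] L. C. Evans. *Partial Differential Equations*. Second edition, AMS, 2010.

[7] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Second edition, Springer, 1983.

[8] M. Hintermüller and M. Hinze. A SQP-semismooth Newton-type algorithm applied to control of the instationary Navier–Stokes system subject to control constraints. *SIAM J. Optim.*, 16:1177–1200, 2006.

[9] F. Hoppe and I. Neitzel. Convergence of the SQP method for quasilinear parabolic optimal control problems. *Optim. Eng.*, 22:2039–2085, 2021.

[10] N. H. Josephy. Newton's method for generalized equations. Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin–Madison, 1979.

[11] S. M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.*, 5:43–62, 1980.

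[12] F. Tröltzsch. On the Lagrange–Newton–SQP method for the optimal control of semilinear parabolic equations. *SIAM J. Control Optim.*, 38:294–312, 1999.

[13] F. Tröltzsch and S. Volkwein. The SQP method for control constrained optimal control of the Burgers equation. Report No. 202, SFB F003, Graz, 2000. Journal version: *ESAIM Control Optim. Calc. Var.*, 6:649–674, 2001.

[14] D. Wachsmuth. Analysis of the SQP-method for optimal control problems governed by the nonstationary Navier–Stokes equations based on $L^p$-theory. *SIAM J. Control Optim.*, 46:1133–1153, 2007.
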